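\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Y}{\mathcal{Q}}
\newcommand{\FI}{\mathsf{FI}}
\newcommand{\FC}{\mathsf{FI}^{\mathrm{cl}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ai}{Ai}
\begin{document}

\title{The Exact Cost of Learning LQG Controllers,\\ With and Without Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Linear Quadratic Gaussian (LQG) controller learned from $N$ offline experiments costs more than the optimal one. Lee, Tsiamis, Matni, Morari and Lygeros bounded the local minimax excess cost below by $\tr(H\,\FI^{-1})/(4N)$, where $H$ is the cost Hessian and $\FI$ is the Fisher information. Their bound covers linear time-invariant controllers with uniformly bounded closed-loop gain. We prove a finite-sample bound with the optimal constant for all causal policies, including nonlinear policies that keep learning during deployment. On small parameter balls it is asymptotically attained for every deployment horizon $\tau$ with $\log N\ll\tau\ll N^2$. For time-invariant controllers we remove the gain restriction, replace $1/4$ by $1/2$, and determine the next term of the minimax excess cost, which has order $N^{-4/3}$. Two examples show how the $1/N$ law can fail. In Doyle's example, uncertainty beyond the gain margin leaves an excess cost that no amount of offline data removes. In an identifiable affine family with singular information, the sample complexity is doubly exponential in the state dimension.
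\end{abstract}

\section{Introduction}
The data needed to control a partially observed system depends on how sensitive the optimal controller is to the model, and on how much the experiments reveal. Lee et al.\ \cite[Theorem III.1]{lee} turned this principle into an instance-specific lower bound for LQG control. Their constant is half of what an asymptotic analysis of certainty equivalence suggests. Their policy class consists of linear time-invariant (LTI) controllers with a common $\mathcal H_\infty$ bound, so it excludes the nonlinear history-dependent policies used in reinforcement learning. This paper removes both limitations.

\subsection{Contributions}
\begin{itemize}
\item We prove a lower bound for arbitrary causal policies (Theorem~\ref{thm:lower}). For LTI controllers it doubles the constant of \cite{lee}, with no bound on the closed-loop gain and no rank condition on the information.
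\item We match the bound in expectation (Theorem~\ref{thm:exact}). This gives the exact first-order value of adaptation during deployment. For LTI controllers it gives the first two terms of the minimax excess cost.
\item We exhibit instances that are much harder than any $1/N$ bound indicates (Section~\ref{s:examples}).
\end{itemize}

\subsection{Related Work}
\paragraph{Offline Learning for Control}
Bounds in terms of a Hessian and an inverse information matrix were obtained under full observation in \cite{wagenmaker,leelqr} and under partial observation in \cite{lee}, the closest work to ours. Upper bounds for LQG appear in \cite{mania,zheng}. He et al.\ \cite{he} bound the average risk of data-driven controllers for losses that are quadratic in a finite-dimensional decision.

\paragraph{Adaptive Control}
Sharp logarithmic regret constants for minimum-variance control go back to Lai \cite{lai}. Polderman \cite{polderman} showed that optimal feedback can hide parameters that matter for control. Ziemann and Sandberg \cite{ziemann} apply the van Trees inequality at each time step and use the regret to bound the information gathered. We borrow both ideas. To keep the exact constant, we add a test function built from recent innovations, which is independent of the earlier score. Liu \cite{liu} classifies the minimax regret rates of adaptive LQG on affine families and finds rational exponents. The results of \cite{ziemann,liu} involve no offline data and do not identify sharp constants.

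\paragraph{Second-Order Minimax Theory}
We use the integration by parts behind the van Trees inequality \cite{gill} and Le Cam's one-step estimator \cite{vaart}. The link between second-order minimax risk and eigenvalue problems is due to Levit \cite{levit} and Bickel \cite{bickel}. Sudijono, Dobriban and Tchetgen Tchetgen \cite{sudijono} used it to find an Airy term of order $n^{-4/3}$ for randomized experiments. Our choice of prior and shrinkage follows their pattern.

\textbf{Notation:} We write $|\cdot|$ for Euclidean and Frobenius norms, $|v|_X^2=v^\top Xv$, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The pseudoinverse of $X$ is $X^\dagger$, and $\partial_j=\partial/\partial\theta_j$. Balls $\mathcal B(\theta,r)$ are closed. A transfer matrix $X=\sum_{k\ge0}X_kz^{-k}$ acts on signals that vanish at negative times. Constants $c,C$ may change between lines.

\section{Problem Formulation}
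We use the model of \cite{lee}. An unknown $\theta\in\R^d$ determines the system
\[
x_{t+1}=A(\theta)x_t+B(\theta)u_t+w_t,\qquad y_t=C(\theta)x_t+v_t .
\]
The variables $w_t\sim\mathcal N(0,\Sigma_w(\theta))$, $v_t\sim\mathcal N(0,\Sigma_v(\theta))$ and $x_0\sim\mathcal N(0,\Sigma(\theta))$ are independent, where $\Sigma$ is the steady-state Kalman prediction covariance. The dataset $\mathcal D$ holds $N$ independent input-output trajectories of length $T$. They are collected by a fixed exploration policy $\pi_{\exp}$, which may be nonlinear and randomized.

Deployed policies are either all strictly causal ($u_t$ uses $y_{0:t-1}$) or all causal ($u_t$ uses $y_{0:t}$). The theorems hold under either convention. Algorithms and policies may be randomized.

\subsection{Objective}
For an LTI controller $K$, let $J(K,\theta)$ be the long-run average of $\E[|x_t|_Q^2+|u_t|_R^2]$. It equals $+\infty$ if $K$ is not internally stabilizing. Let $K_\theta$ be the optimal controller and $\ell(K,\theta)=J(K,\theta)-J(K_\theta,\theta)$. The local minimax excess cost on $\Theta=\mathcal B(\theta^\star,\varepsilon)$ is
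\[
\M_N=\inf_{\mathcal A}\sup_{\theta\in\Theta}\E_\theta\,\ell(\mathcal A(\mathcal D),\theta),
\]
where $\mathcal A$ may return any LTI controller.

A general policy can go on learning forever, and a long-run average hides what it pays in the meantime. We therefore evaluate a general policy $\pi$ on a fresh run of length $\tau$, and charge the optimal cost-to-go at the end:
\[
J_\tau(\pi,\theta)=\frac1\tau\E_\theta^\pi\Big[\sum_{t<\tau}\big(|x_t|_Q^2+|u_t|_R^2\big)+|x_\tau|^2_{P(\theta)}\Big].
\]
Here $P$ solves the control Riccati equation. Put $\ell_\tau(\pi,\theta)=J_\tau(\pi,\theta)-J_\tau(K_\theta,\theta)$ and
\[
\M_{N,\tau}=\inf_{\mathcal A}\sup_{\theta\in\Theta}\E_\theta\,\ell_\tau(\mathcal A(\mathcal D),\theta),
\]
where $\mathcal A$ may now return \emph{any measurable policy}.

\subsection{Assumptions}
Throughout, $\varepsilon\le\varepsilon_0$, and the conditions of \cite{lee} hold on a neighborhood of $\Theta_0=\mathcal B(\theta^\star,\varepsilon_0)$. That is, the system matrices are analytic, $Q\succeq0$, $R\succ0$, $\Sigma_v\succ0$, the pairs $(A,B)$ and $(A,\Sigma_w^{1/2})$ are stabilizable, and $(A,C)$ and $(A,Q^{1/2})$ are detectable. The lower bound uses one further hypothesis, also made in \cite{lee}.

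\begin{assumption}\label{a:lip}
The Fisher information $\FI(\theta)$ of one offline trajectory, given in \eqref{eq:FI}, is finite and Lipschitz on $\Theta_0$.
\end{assumption}

The upper bounds use the following stronger hypothesis. It holds for bounded inputs and for linear policies with Gaussian probing.

\begin{assumption}\label{a:mom}
Under $\pi_{\exp}$, $\sup_{\theta\in\Theta_0}\E_\theta|u_{0:T-1}|^p<\infty$ for every $p$.
\end{assumption}

\subsection{Review of LQG optimal control}
The stabilizing Riccati solutions $P,\Sigma$ are analytic in $\theta$ by the implicit function theorem. Set
\[
\Psi=B^\top PB+R,\quad F=-\Psi^{-1}B^\top PA,\quad
\Sigma_e=C\Sigma C^\top+\Sigma_v,\quad L=A\Sigma C^\top\Sigma_e^{-1}.
\]
Let $F_0=0$ in the strictly causal case and $F_0=F\Sigma C^\top\Sigma_e^{-1}$ in the causal case. For any record $(u,y)$ and any $\theta$, define the innovation $e=e^\theta$ and the control residual $\delta=\delta^\theta$ by
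\begin{equation}\label{eq:res}
e_t=y_t-C\hat x_t,\quad \delta_t=u_t-F\hat x_t-F_0e_t,\quad
\hat x_{t+1}=A\hat x_t+Bu_t+Le_t,\quad \hat x_0=0 .
\end{equation}
The controller $K_\theta$ is the one that makes $\delta^\theta=0$. We use three standard facts; see \cite{soderstrom,zhou} and \cite[Section VII]{lee}.

First, under $\theta$ and any policy, $e_t\sim\mathcal N(0,\Sigma_e)$ is independent of everything observed before $y_t$. Second, completion of squares gives
\begin{equation}\label{eq:pdl}
\ell_\tau(\pi,\theta)=\frac1\tau\sum_{t<\tau}\E_\theta^\pi|\delta_t|_\Psi^2 .
\end{equation}
Third, an LTI controller $K$ imposes a relation $\delta^\theta=\Y e^\theta$, where $\Y=\Y_\theta^K$ is its Youla parameter. The closed-loop maps are affine in $\Y$ with stable coefficients, $K$ is stabilizing exactly when $\Y$ is stable, and
\begin{equation}\label{eq:youla}
\ell(K,\theta)=\sum_{k\ge0}|\Psi^{1/2}\Y_k\Sigma_e^{1/2}|^2 .
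\end{equation}
For such a controller, $\E|\delta_t|_\Psi^2$ is a partial sum of \eqref{eq:youla}. Hence
\begin{equation}\label{eq:order}
\M_N\ge\M_{N,\tau}\quad\text{for every }\tau .
\end{equation}

\section{Fundamental Limits}
Three matrices enter the results.

\paragraph{The offline information} This is the covariance of the score of one trajectory:
\begin{equation}\label{eq:FI}
\FI_{ij}(\theta)=\sum_{t<T}\E_\theta\big[(\partial_ie_t)^\top\Sigma_e^{-1}\partial_je_t\big]
+\frac T2\tr(\Sigma_e^{-1}\partial_i\Sigma_e\,\Sigma_e^{-1}\partial_j\Sigma_e).
\end{equation}
Derivatives of signals are always taken with the record $(u,y)$ held fixed.

\paragraph{The closed-loop information rate} The matrix $\FC(\theta)$ is the limit of $1/T$ times \eqref{eq:FI} when the inputs are generated by $K_\theta$, without probing.

\paragraph{The Hessian} As in \cite{lee}, $H(\theta)=\nabla^2_{\theta'}J(K_{\theta'},\theta)|_{\theta'=\theta}$.

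\begin{theorem}[Lower Bound for All Policies]\label{thm:lower}
Let Assumption~\ref{a:lip} hold. Take any $\bar\theta\in\Theta$, and evaluate $H,\FI,\FC$ at $\bar\theta$. There is a constant $c$, depending only on the model on $\Theta_0$ and on $\pi_{\exp},T,\bar\theta$, such that the following hold for all $N\ge2$.

(a) If $\FI\succ0$, then for every $\tau\ge1$,
\[
\M_{N,\tau}\ge\frac1{2\tau}\sum_{t<\tau}\tr\big(H(N\,\FI+t\,\FC)^{-1}\big)
-\frac cN\Big[\Big(\frac{N+\tau}{N^2}\Big)^{1/3}+\frac1{N\varepsilon^2}+\frac{\log N}\tau\Big].
\]

(b) Whatever the rank of $\FI$,
\[
\M_N\ge\frac{\tr(H\,\FI^\dagger)}{2N}-c\Big[\frac1{N^{4/3}}+\frac1{N^2\varepsilon^2}\Big].
\]
\end{theorem}

Part (b) at $\bar\theta=\theta^\star$ implies \cite[Theorem III.1]{lee}, with any constant below $1/2$ in place of $1/4$. The burn-in keeps the form $N\ge\max\{c_1,c_2\varepsilon^{-2}\}$, but no longer depends on the policy class.

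To state the matching result, define for $\lambda\in[0,\infty)$
\[
\Gamma_\lambda(\theta)=\frac12\int_0^1\tr\big(H(\FI+s\lambda\,\FC)^{-1}\big)\,ds,
\qquad \Gamma_\infty=\lim_{\lambda\to\infty}\Gamma_\lambda .
\]
Write $\Gamma=\Gamma_0=\frac12\tr(H\,\FI^{-1})$ and $\kappa=|\FI^{-1}\nabla\Gamma|_H^2$. Let $-a_1\approx-2.338$ be the largest zero of the Airy function $\Ai$.

\begin{theorem}[Exact Excess Cost]\label{thm:exact}
Let Assumption~\ref{a:mom} hold and $\FI(\theta^\star)\succ0$. For every sufficiently small fixed $\varepsilon>0$, the following hold as $N\to\infty$.

(a) If $\tau/\log N\to\infty$, $\tau/N^2\to0$ and $\tau/N\to\lambda\in[0,\infty]$, then
\[
N\M_{N,\tau}\to\max_{\theta\in\Theta}\Gamma_\lambda(\theta).
\]

(b) $\M_N=N^{-1}\max_\Theta\Gamma+O(N^{-4/3})$. If $\kappa(\theta^\star)>0$, then $\Gamma$ has a unique maximizer $\theta^\circ$ in $\Theta$, and
\[
\M_N=\frac{\Gamma(\theta^\circ)}N-\frac{a_1\,(2\kappa(\theta^\circ))^{1/3}}{N^{4/3}}+o(N^{-4/3}).
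\]
\end{theorem}

\begin{remark}[Tightness]
Neither the constant $1/2$ nor the exponent $4/3$ in Theorem~\ref{thm:lower}(b) can be improved, as the choice $\bar\theta=\theta^\circ$ shows. The constant $1/2$ was anticipated in \cite[Remark III.2]{lee}, by an asymptotic normality argument that presumes the learned controller is stabilizing. Our upper bounds hold in expectation over all datasets.
\end{remark}

\begin{remark}[The value of adaptation]
For $\log N\ll\tau\ll N$, no nonlinear, time-varying or adaptive policy beats LTI control to first order. For $\tau\sim\lambda N$, the best possible gain is the passage from $\Gamma$ to $\Gamma_\lambda$, and it is achieved without probing. If $\FC v=0$ and $Hv\ne0$ at some point of $\Theta$, then $\Gamma_\infty\ge|v|_H^2/(2|v|_\FI^2)>0$ there. A cost of order $1/N$ then persists for all $\tau=o(N^2)$.

Polderman's direction \cite{polderman} gives an example. Take a strictly causal scalar problem with $C=1$, unknown $(A,B,\Sigma_w,\Sigma_v)$, and $A,B,Q,\Sigma_w\neq0$. Move along $\dot B=1$, $\dot A=-F$, adjusting the variances to keep $L$ and $\Sigma_e$ fixed. Under $K_\theta$ the derivative of $\hat x$ vanishes, so $\FC v=0$. Yet $\dot F=-P(A+BF)/\Psi\ne0$, so $Hv\neq0$.

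We do not treat horizons $\tau\gtrsim N^2$, where a cumulative excess cost of order $\sqrt\tau$ becomes competitive with $\tau/N$.
\end{remark}

\section{Computing the Lower Bound}
The recursion \eqref{eq:res} defines a filter $\mathcal T_\theta:(u,y)\mapsto(\delta,e)$ with state matrix $A-LC$. Its inverse has state matrix $A+BF$. Both are stable. Put $\Delta(\theta',\theta)=\mathcal T_{\theta'}\mathcal T_\theta^{-1}$ and $D^j=(\partial_j\mathcal T_\theta)\mathcal T_\theta^{-1}$. On every record,
\begin{equation}\label{eq:change}
\begin{bmatrix}\delta^{\theta'}\\e^{\theta'}\end{bmatrix}
=\begin{bmatrix}\Delta_{11}&\Delta_{12}\\\Delta_{21}&\Delta_{22}\end{bmatrix}
\begin{bmatrix}\delta^\theta\\e^\theta\end{bmatrix},
\qquad
\partial_j\begin{bmatrix}\delta\\e\end{bmatrix}
=\begin{bmatrix}D^j_{11}&D^j_{12}\\D^j_{21}&D^j_{22}\end{bmatrix}
\begin{bmatrix}\delta\\e\end{bmatrix}.
\end{equation}
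The blocks $\Delta_{11}-I$, $\Delta_{21}$ and $\Delta_{22}-I$ are strictly proper. By compactness there is $\rho<1$ such that the $k$th coefficients of all these filters are $O(\rho^k)$ uniformly on $\Theta_0$. The same holds for their parameter derivatives of any fixed order.

The identities \eqref{eq:change} do not involve the policy. This is why no restriction on the policy class is needed.

\begin{proposition}[Hessian and Information Rate]\label{p:gram}
Let $G^j=-D^j_{12}$. Then
\begin{align*}
H_{ij}&=2\sum_k\tr\big((G^i_k)^\top\Psi G^j_k\Sigma_e\big),\\
\FC_{ij}&=\sum_k\tr\big((D^i_{22,k})^\top\Sigma_e^{-1}D^j_{22,k}\Sigma_e\big)
+\tfrac12\tr(\Sigma_e^{-1}\partial_i\Sigma_e\,\Sigma_e^{-1}\partial_j\Sigma_e).
\end{align*}
Both matrices are smooth in $\theta$. Uniformly on $\Theta_0$, for all $v$ and all sufficiently close $\theta,\theta'$,
\begin{gather}
|v^\top(\partial_j\FC)v|\le C|v|\,|v|_{\FC},\label{eq:sqrt}\\
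\ell(K_{\theta'},\theta)=\tfrac12|\theta'-\theta|^2_{H(\theta)}+O(|\theta'-\theta|^3).\label{eq:taylor}
\end{gather}
\end{proposition}
\begin{proof}
The controller $K_{\theta'}$ sets $\delta^{\theta'}=0$, so its Youla parameter at $\theta$ is $-\Delta_{11}^{-1}\Delta_{12}$. By a Neumann series, this equals $\sum_j(\theta'-\theta)_jG^j+O(|\theta'-\theta|^2)$ in the norm $\sum_k|X_k|$. Now \eqref{eq:youla} gives \eqref{eq:taylor} and the formula for $H$.

Under $K_\theta$ we have $\partial_je=D^j_{22}e$, which gives $\FC$. Thus $|v|^2_{\FC}=\|\sum_iv_ih_i(\theta)\|^2$ for smooth Hilbert-space-valued maps $h_i$. Differentiating and applying Cauchy--Schwarz yields \eqref{eq:sqrt}.
\end{proof}

These sums are the impulse-response forms of the Lyapunov formulas in \cite[Section IV]{lee}.

\section{Examples of Challenging Problems}\label{s:examples}
Theorem~\ref{thm:exact} assumes a small ball and nonsingular information. Without these, the excess cost can be far larger than $1/N$.

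\subsection{Uncertainty beyond the stability margin}
\begin{proposition}\label{p:floor}
Suppose that, for some $\theta,\theta'\in\Theta$, the loop formed by $K_\theta$ and plant $\theta'$ has a pole $z_0$ with $|z_0|>1$. Then $\M_N\ge c>0$, with $c$ independent of $N$, $T$ and $\pi_{\exp}$.
\end{proposition}
\begin{proof}
Write $\Delta=\Delta(\theta',\theta)$. The Youla parameter of $K_\theta$ at $\theta'$ is $\Delta_{12}\Delta_{22}^{-1}$, so $\det\Delta_{22}(z_0)=0$.

Let $K$ stabilize both plants, and put $\Y=\Y_\theta^K$. By \eqref{eq:change}, $e^{\theta'}=(\Delta_{21}\Y+\Delta_{22})e^\theta$. Exchanging $\theta$ and $\theta'$ shows that this filter has a stable inverse. Its determinant therefore has no zeros in $|z|\ge1$.

Choose a small disk around $z_0$, with closure in $|z|>1$, such that $\det\Delta_{22}\ne0$ on its boundary. On that boundary $|\Y(z)|^2\le C\ell(K,\theta)$, by \eqref{eq:youla} and Cauchy--Schwarz. Rouch\'e's theorem now forces $\ell(K,\theta)\ge c$.

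An algorithm with finite risk at $\theta'$ stabilizes $\theta'$ almost surely. The laws of $\mathcal D$ under $\theta$ and $\theta'$ are equivalent, since their likelihood ratio is a ratio of Gaussian densities. So the algorithm also stabilizes $\theta'$ almost surely under $\theta$, and its risk at $\theta$ is at least $c$.
\end{proof}

Consider the strictly causal version of Doyle's example \cite{doyle} studied in \cite{lee}:
\[
A=\begin{bmatrix}2&1\\0&2\end{bmatrix},\quad B=\begin{bmatrix}0\\\theta\end{bmatrix},\quad
C=\begin{bmatrix}1&0\end{bmatrix},\quad Q=\Sigma_w=\begin{bmatrix}1&1\\1&1\end{bmatrix},\quad R=\Sigma_v=\sigma,
\]
with $\theta^\star=1$. As $\sigma\to0$, the expansions in \cite{lee} give $F\to-[2\ \ 3]$ and $L\to[3\ \ 2]^\top$. They also show that $\det(I-A-BF)$ and $\det(I-A+LC)$ are both $\sqrt\sigma(1+o(1))$.

Let $q(z)=\det(zI-A-BF+LC)$ at $\theta^\star$, so that $q(1)\to8$. The plant is $\theta/(z-2)^2$, and its loop with $K_1$ has the monic characteristic polynomial
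\[
\chi_\theta(z)=\theta\chi_1(z)-(\theta-1)(z-2)^2q(z).
\]
At $\theta=1+\sigma/4$ we get $\chi_\theta(1)=-\sigma+o(\sigma)<0$, so there is a real root above $1$. Hence, for small $\sigma$, any radius $\varepsilon\in[\sigma/4,1)$ keeps $\M_N$ bounded away from zero.

\subsection{Doubly exponential sample complexity}
Fully observed systems can require exponentially many samples in the state dimension \cite{tsiamis}. Unknown sensor gains allow a second exponential. The construction uses a chain of powers, a familiar source of large {\L}ojasiewicz exponents \cite{kollar}.

Let $\theta=(\theta_0,\dots,\theta_n)$ with $n\ge1$, and set $\theta_{n+1}=0$, $\theta^\star=0$ and $Q=R=I$. Take $n+1$ decoupled scalar plants:
\[
\begin{array}{c|ccccc}
&A&B&C&\Sigma_w&\Sigma_v\\\hline
i=0&1/2&1-\theta_1&1+\theta_1&1+\theta_0&1\\
1\le i\le n&0&1-\theta_i&1+\theta_i&1-2\theta_i&1+2\theta_{i+1}
\end{array}
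\]
The family is affine and stable, and $B=C=\Sigma_w=\Sigma_v=I$ at $\theta^\star$.

\begin{proposition}\label{p:chain}
There is a universal $c>0$ such that, for $\varepsilon\le1/4$, $\tau\ge2$ and every exploration policy,
\[
\M_{N,\tau}\ge c\min\{\varepsilon^2,(NT+\tau)^{-1/3^n}\}.
\]
With independent standard Gaussian inputs and $T\ge2$, the parameter is identifiable, and $\M_N\asymp N^{-1/3^n}$ for small fixed $\varepsilon$.
\end{proposition}

At $\varepsilon=1/4$, reaching a small universal accuracy thus takes at least $2^{3^n}$ samples, offline and online combined.

\begin{proof}
Rescale each state by its sensor gain. For $i\ge1$, the output of plant $i$ is $(1-\theta_i^2)u_{t-1}$ plus white noise of variance
\begin{equation}\label{eq:var}
(1+\theta_i)^2(1-2\theta_i)+1+2\theta_{i+1}=2-3\theta_i^2+2(\theta_{i+1}-\theta_i^3).
\end{equation}
Plant $0$ has input gain $1-\theta_1^2$, process variance $(1+\theta_1)^2(1+\theta_0)$ and state weight $(1+\theta_1)^{-2}$.

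Set $\theta_i^\pm=\pm s^{3^{i-1}}$ for $1\le i\le n$ and $\theta_0^\pm=(1\pm s)^{-2}-1$. Then $|\theta^\pm|\le3s$ for $s\le1/10$. The two input-output models agree except in the variance \eqref{eq:var} of plant $n$, which differs by $4s^{3^n}$. By the chain rule, the Kullback--Leibler divergence between the laws $\mathbf P_\pm$ of all the data is at most $C(NT+\tau)s^{2\cdot3^n}$. Choose $s$ as a small universal multiple of $\min\{\varepsilon,(NT+\tau)^{-1/(2\cdot3^n)}\}$. By Pinsker's inequality, the total variation distance is then at most $1/4$.

The two models share the Kalman estimate $\check x_t$ of the rescaled state of plant $0$. Their optimal inputs are $f^\pm\check x_t$. Here $|f^+-f^-|\ge cs$, because the scalar LQR gain has nonzero derivative in the state weight. For $t\ge1$, the latest innovation in $\check x_t$ is independent of the rest of $\check x_t$, and its contribution has variance bounded below. So $\mathbf P_+(|\check x_t|\ge c')\ge3/4$ for a universal $c'>0$. On this event, $|\delta_t^{\theta^+}|^2+|\delta_t^{\theta^-}|^2\ge cs^2$. The event has mass at least $1/2$ under $\min(\mathbf P_+,\mathbf P_-)$. Since $\Psi\succeq I$, \eqref{eq:pdl} gives the lower bound.

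With white inputs, the second moments of $(y_0,u_0,y_1)$ include all rescaled input gains and innovation variances. Suppose these differ by at most $\eta$ between $\theta$ and $\theta'$. Then \eqref{eq:var} gives
\[
\tfrac14|\theta_i-\theta_i'|^3\le|\theta_i^3-(\theta_i')^3|\le|\theta_{i+1}-\theta'_{i+1}|+2\eta,\qquad 1\le i\le n .
\]
By the Riccati equation, the rescaled process variance of plant $0$ is a Lipschitz function of its innovation variance. Downward induction on $i$ therefore gives $|\theta-\theta'|\le C_n\eta^{1/3^n}$.

Let $\tilde\theta\in\Theta$ best fit the empirical second moments. Its moment error satisfies $\E\eta^2=O(1/N)$. By \eqref{eq:taylor} and Jensen's inequality, $K_{\tilde\theta}$ has risk $O(N^{-1/3^n})$ for small $\varepsilon$. The matching lower bound follows from \eqref{eq:order} with $\tau=2$.
\end{proof}

\section{Proof of Lower Bound}
We split the score into a part that does not depend on the deployed policy and a part controlled by its excess cost. We then test the control residual against a function of recent innovations.

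\subsection{Decomposition of the score}\label{s:score}
Condition on the random seed of the algorithm and policy, whose law does not depend on $\theta$. Up to a factor free of $\theta$, the likelihood of a record is the product of the $\mathcal N(0,\Sigma_e)$ densities of its innovations. The score increment $s_t\in\R^d$ has entries
\[
s_{t,j}=-(\partial_je_t)^\top\Sigma_e^{-1}e_t
+\tfrac12\tr\big(\Sigma_e^{-1}\partial_j\Sigma_e\,(\Sigma_e^{-1}e_te_t^\top-I)\big).
\]
Since $\partial_je_t$ is determined before $y_t$, these are martingale differences. Let $S_k$ be the score of $\mathcal D$ together with the first $k$ deployment outputs. In particular, $S_0$ has mean zero and covariance $N\,\FI$.

During deployment, substitute $\partial_je=D^j_{21}\delta+D^j_{22}e$. This gives $S_k=S_k^0+S_k^\delta$, where
\[
S^\delta_{k,j}=-\sum_{t<k}(D^j_{21}\delta)_t^\top\Sigma_e^{-1}e_t .
\]
Both parts are martingales. By Proposition~\ref{p:gram}, the covariances of the increments of $S_k^0$ increase to $\FC$ at a geometric rate. Hence
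\begin{equation}\label{eq:cov}
\E_\theta[S_k^0(S_k^0)^\top]\preceq N\mathcal I_k,\qquad\text{where }\ \mathcal I_k=\FI+\frac kN\FC,
\end{equation}
and the two sides differ by $O(1)$.

Let $\xi_t$ be the matrix with columns $(G^je)_t$. Let $\xi_t^m$ keep only the lags $0,\dots,m$, where $m=\lceil c_0\log N\rceil$. To define $\bar\xi_t$, apply to each entry of $\xi^m_t$ a smooth $1$-Lipschitz function that equals the identity on $|x|\le c_0\sqrt{\log N}$ and is bounded by $2c_0\sqrt{\log N}$.

Given $\theta$, the matrices $\xi_t$ and $\xi_t^m$ are Gaussian. For $c_0$ large, geometric decay and Gaussian tails give, uniformly in $\theta$,
\begin{equation}\label{eq:xi}
\|\xi_t-\xi_t^m\|_2+\|\xi_t-\bar\xi_t\|_2\le C/N,\qquad
\E_\theta[\xi_t^\top\Psi\xi_t]=\tfrac12H+O(1/N)\quad(t\ge m).
\end{equation}
Moreover, given $\theta$, both $\xi_t^m$ and $\bar\xi_t$ are independent of $(S^0_k,S^\delta_k)$ for $k\le\max\{t-m,0\}$.

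\subsection{A van Trees inequality for arbitrary policies}
\begin{lemma}\label{l:vt}
Let Assumption~\ref{a:lip} hold, and let $N\ge2$, $1\le\tau\le N^2$ and $\beta=1+\sqrt{\tau/N}$. Let $\psi$ be smooth and supported in the interior of $\Theta$, with $\int\psi^2=1$ and $\int|\nabla\psi|^2\le N$. For $t<\tau$, let $W_t(\theta)$ be symmetric $C^1$ matrix fields on $\Theta$ with
\[
|W_t|\le w,\qquad|W_t\mathcal I_tW_t|\le w,\qquad|\partial_jW_t|\le w\beta .
\]
Define
\[
U_t=\int\tr(W_tH)\psi^2,\qquad
V_t=\frac12\int\tr(W_tHW_t\mathcal I_t)\psi^2+\frac2N\int|W_t\nabla\psi|_H^2 .
\]
Then, with $C$ depending only on $w$ and the model on $\Theta_0$,
\[
N\M_{N,\tau}\ge\frac1\tau\sum_{t<\tau}(U_t-V_t)-C\Big(\frac{\log N}\tau+\frac{\log N}{\sqrt N}+\frac{\sqrt\tau}N\Big).
\]
\end{lemma}
\begin{proof}
Fix an algorithm and draw $\theta$ from the density $\psi^2$. Expectations below include this draw. By \eqref{eq:pdl}, it suffices to bound the Bayes risk $\mathcal R=\tau^{-1}\sum_{t<\tau}\E|\delta_t|_\Psi^2$. Since $|U_t|\le C$ and $0\le V_t\le C$, we may assume $\mathcal R\le C/N$. Put $d_t=\sum_{k\le t}\rho^k\|\delta_{t-k}\|_2$. Young's inequality gives
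\begin{equation}\label{eq:d}
\frac1\tau\sum_{t<\tau}d_t^2\le C\mathcal R\le C/N .
\end{equation}
Here $\rho<1$ is enlarged, if needed, to cover products of two of our filters.

Let $p=2\nabla\psi/\psi$ be the score of the prior. For $m\le t<\tau$, set $Z_t=\bar\xi_tW_t(S_{t+1}+p)$. Expanding $|\delta_t-Z_t/N|_\Psi^2\ge0$ gives
\begin{equation}\label{eq:dual}
N\,\E|\delta_t|_\Psi^2\ge2\,\E[\delta_t^\top\Psi Z_t]-\frac1N\E|Z_t|_\Psi^2 .
\end{equation}

\textbf{Part a): the linear term.} For fixed data, $X_t=W_t\bar\xi_t^\top\Psi\delta_t$ is a $C^1$ vector field in $\theta$. Integration by parts against the joint density gives
\[
\E[\delta_t^\top\Psi Z_t]=\E[X_t^\top(S_{t+1}+p)]=-\E[\operatorname{div}X_t].
\]
There is no boundary term. Fubini's theorem applies because $X_t$ and $S_{t+1}+p$ are square integrable, and $\operatorname{div}X_t$ is integrable by the bounds that follow.

By \eqref{eq:change}, $\partial_j\delta_t=-(G^je)_t+(D^j_{11}\delta)_t$ and $\|\partial_j\bar\xi_t\|_2\le C(1+d_t)$. Also $\|\bar\xi_t\|_2\le C$. The term $-(G^je)_t$ contributes $\E\tr(W_t\bar\xi_t^\top\Psi\xi_t)$ to $-\E[\operatorname{div}X_t]$. By \eqref{eq:xi}, this equals $U_t/2+O(1/N)$. Every other term contains a factor $\delta_t$ or $(D_{11}^j\delta)_t$, and is at most $C(\beta d_t+d_t^2)$ by Cauchy--Schwarz. Thus
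\begin{equation}\label{eq:lin}
2\,\E[\delta_t^\top\Psi Z_t]\ge U_t-C(N^{-1}+\beta d_t+d_t^2).
\end{equation}
By \eqref{eq:d}, the time average of this error is at most $C(N^{-1/2}+\sqrt\tau/N)$.

\textbf{Part b): the quadratic term.} Split
\[
S_{t+1}+p=(S^0_{t-m}+p)+S^\delta_{t-m}+(S_{t+1}-S_{t-m}).
\]
Given $\theta$, the first two parts are independent of $\bar\xi_t$. For the first, we use \eqref{eq:cov}, \eqref{eq:xi}, $\E_\theta S^0_{t-m}=0$ and $\mathcal I_{t-m}\preceq\mathcal I_t$ to get
\[
\E|\bar\xi_tW_t(S^0_{t-m}+p)|_\Psi^2\le NV_t+C .
\]
For the second, orthogonality of martingale increments and \eqref{eq:d} give
\[
\E|\bar\xi_tW_tS^\delta_{t-m}|_\Psi^2\le C\sum_{k<\tau}d_k^2\le C\tau/N .
\]
For the third, the bound $|\bar\xi_t|^2\le C\log N$ gives a second moment of at most
\[
r_t^2=C\log N\sum_{k=t-m}^t(1+d_k^2).
\]
The time average of $r_t^2$ is at most $C\log^2N$. By the triangle inequality in $L^2$,
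\begin{equation}\label{eq:quad}
\frac1N\E|Z_t|_\Psi^2\le\Big(\sqrt{V_t+C/N}+\frac{C\sqrt\tau}N+\frac{r_t}{\sqrt N}\Big)^2 .
\end{equation}
On average over $t$, the right side exceeds $V_t$ by at most $C(\sqrt\tau/N+\log N/\sqrt N)$.

Insert \eqref{eq:lin} and \eqref{eq:quad} into \eqref{eq:dual} and average. For $t<m$, use $\E|\delta_t|_\Psi^2\ge0$, which loses at most $Cm/\tau$.
\end{proof}

For LTI controllers, take $\tau=\lceil\sqrt N\rceil$ and a single $C^1$ field $W_t=W$. Then $\mathcal I_t=\FI+O(N^{-1/2})$, and \eqref{eq:order} gives
\begin{equation}\label{eq:lti}
N\M_N\ge\int\big[\tr(WH)-\tfrac12\tr(WHW\,\FI)\big]\psi^2-\frac2N\int|W\nabla\psi|_H^2-\frac{C\log N}{\sqrt N}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}
For $s\le\varepsilon$, the set $\Theta\cap\mathcal B(\bar\theta,s)$ contains a ball of radius $s/2$. Let $\psi$ be a rescaled bump function inside that ball, so that $\int|\nabla\psi|^2\le C/s^2$. With the choices of $s$ below, we may assume $\int|\nabla\psi|^2\le N$ and $\tau\le N^2$. Otherwise the claimed bounds are negative once $c$ is large.

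For (a), take $W_t(\theta)=(\FI(\bar\theta)+\frac tN\FC(\theta))^{-1}$. This field is bounded, and so is
\[
W_t\mathcal I_tW_t=W_t+W_t(\FI(\theta)-\FI(\bar\theta))W_t .
\]
Since $\frac tNW_t\FC W_t\preceq W_t$, \eqref{eq:sqrt} gives, for unit $v$,
\[
|v^\top(\partial_jW_t)v|\le C\frac tN|W_tv|\,|W_tv|_{\FC}\le C\sqrt{t/N}.
\]
So Lemma~\ref{l:vt} applies. These estimates and the Lipschitz continuity of $H$ and $\FI$ yield
\[
U_t-V_t\ge\tfrac12\tr\big(H(\bar\theta)\mathcal I_t(\bar\theta)^{-1}\big)-C\Big(\beta s+\frac1{Ns^2}\Big).
\]
Choose $s=\min\{\varepsilon,(N\beta)^{-1/3}\}$. The last bracket is at most $2(\beta^2/N)^{1/3}+1/(N\varepsilon^2)$, and $\beta^2/N\le2(N+\tau)/N^2$. The terms $\log N/\sqrt N$ and $\sqrt\tau/N$ are also $O(((N+\tau)/N^2)^{1/3})$. This proves (a).

For (b), use \eqref{eq:lti} with $W=\FI(\bar\theta)^\dagger$ and $s=\min\{\varepsilon,N^{-1/3}\}$. Since $W\,\FI(\bar\theta)W=W$, the first integral is at least $\frac12\tr(H(\bar\theta)W)-Cs$. The gradient term is at most $C/(Ns^2)$. \qed

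\section{Proof of Exact Asymptotics}
We now prove Theorem~\ref{thm:exact}. Write $X=O_L(a)$ if $\|X\|_p\le C_pa$ for every finite $p$, uniformly in the true parameter $\theta\in\Theta$ and in all time indices. By H\"older's inequality, such bounds multiply.

\subsection{A preliminary estimate}
Let $\zeta$ be the vector of inputs and outputs of one offline trajectory. By Assumption~\ref{a:mom}, its moments are bounded uniformly in $\theta$. Its score $s(\theta,\zeta)$ is an affine function of $\zeta\zeta^\top$.

Let $q(\theta,\zeta)$ be polynomial in $\zeta$ with smooth coefficients. By Fubini's theorem, the increment of $\E_\theta q$ along a segment is the line integral of $\E_\theta[\nabla q+qs]$. This integrand is bounded and has the same form as $\E_\theta q$. By induction, $\E_\theta q$ is smooth. In particular, $\FI$ and $\mu(\theta)=\E_\theta[\zeta\zeta^\top]$ are smooth, and Assumption~\ref{a:lip} holds.

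If the derivative $\E_{\theta^\star}[\zeta\zeta^\top s^\top v]$ of $\mu$ in direction $v$ vanishes, then $\E_{\theta^\star}(s^\top v)^2=0$, so $v=0$. Hence, for small $\varepsilon$, we have $|\theta-\theta'|\le C|\mu(\theta)-\mu(\theta')|$ on $\Theta$. We also take $\varepsilon$ so small that $\FI\succ0$ and \eqref{eq:taylor} hold throughout $\mathcal B(\theta^\star,3\varepsilon)\subset\Theta_0$.

Let $\tilde\theta$ be a measurable minimizer over $\Theta$ of the distance from $\mu(\cdot)$ to the empirical second moment. The moment inequality for sums of independent variables gives
\[
\tilde\theta-\theta=O_L(N^{-1/2}).
\]

\subsection{An efficient adaptive policy}
Fix $\Lambda<\infty$. For $k\le\Lambda N$, let $\hat\theta_k$ be the projection onto $\mathcal B(\theta^\star,2\varepsilon)$ of the one-step estimate
\[
\tilde\theta+\big(N\mathcal I_k(\tilde\theta)\big)^{-1}S_k(\tilde\theta).
\]
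At time $t$, put $k_t=\min\{\max\{t-m,0\},\lfloor\Lambda N\rfloor\}$ and $\vartheta_t=\hat\theta_{k_t}$. Choose $u_t$ so that $\delta_t^{\vartheta_t}=0$. In words, run the Kalman filter of $\vartheta_t$ over the whole deployment record and apply its optimal input.

\begin{lemma}\label{l:onestep}
For all small $\varepsilon$, with threshold independent of $\Lambda$, this policy satisfies
\begin{gather}
\hat\theta_k-\theta=(N\mathcal I_k)^{-1}S_k^0+O_L(1/N),\label{eq:onestep}\\
\E_\theta|\delta_t|_\Psi^2\le\frac{\tr(H\mathcal I_{k_t}^{-1})}{2N}+O(N^{-3/2}).\label{eq:step}
\end{gather}
\end{lemma}
\begin{proof}
\textbf{Part a): stability.} Identity \eqref{eq:change} holds on every record, so we may substitute $\theta'=\vartheta_t$:
\begin{equation}\label{eq:loop}
\delta_t=-\big((\Delta_{11}(\vartheta_t,\theta)-I)\delta\big)_t-\big(\Delta_{12}(\vartheta_t,\theta)e\big)_t .
\end{equation}
It follows that
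\begin{equation}\label{eq:gain}
|\delta_t|\le C|\vartheta_t-\theta|\Big(\sum_{k\ge1}\rho^k|\delta_{t-k}|+\sum_{k\ge0}\rho^k|e_{t-k}|\Big).
\end{equation}
We have $|\vartheta_t-\theta|\le3\varepsilon$. If $3\varepsilon C/(1-\rho)\le1/2$, Minkowski's inequality and induction on $t$ give $\delta_t=O_L(1)$. Applying $\mathcal T_\theta^{-1}$ gives $(u_t,y_t)=O_L(1)$.

\textbf{Part b): rates.} For $k\le\Lambda N$, Burkholder's inequality now gives $S_k(\theta)=O_L(\sqrt N)$. The first two derivatives of $S_k(\cdot)$ are bounded on $\Theta$ by a constant times the sum of $N$ and the squared norm of the data used. So they are $O_L(N)$. Hence $S_k(\tilde\theta)=O_L(\sqrt N)$ and $\hat\theta_k-\theta=O_L(N^{-1/2})$. Then \eqref{eq:gain} gives $\delta_t=O_L(N^{-1/2})$, and Burkholder's inequality gives $S_k^\delta=O_L(1)$.

\textbf{Part c): the estimate.} We claim that $\nabla S_k(\theta)=-N\mathcal I_k+O_L(\sqrt N)$. The offline part is a sum of $N$ independent terms with mean $-\FI$, so it concentrates as claimed. The online part is a sum of $k$ terms, each a constant plus products of two stable filters of $(\delta,e)$. Setting $\delta=0$ changes it by $O_L(\sqrt N)$. What remains is a constant plus a quadratic form, of bounded operator norm, in $O(N)$ independent Gaussians. It therefore lies within $O_L(\sqrt N)$ of its mean. It is also the log-likelihood Hessian for the loop closed by $K_\theta$, so its mean is $-k\,\FC+O(1)$. This proves the claim.

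Taylor's theorem now gives $S_k(\tilde\theta)=S_k^0-N\mathcal I_k(\theta)(\tilde\theta-\theta)+O_L(1)$. Also $\mathcal I_k(\tilde\theta)^{-1}=\mathcal I_k(\theta)^{-1}+O_L(N^{-1/2})$. Together these give \eqref{eq:onestep} before projection. The projection is active with probability $O(N^{-p})$ for every $p$. It moves the estimate by at most its distance to $\theta$, so \eqref{eq:onestep} is unaffected.

\textbf{Part d): the cost.} Expanding \eqref{eq:loop} in $\vartheta_t-\theta$ gives
\[
\delta_t=\xi_t(\vartheta_t-\theta)+O_L(1/N)=\xi_t^m(N\mathcal I_{k_t})^{-1}S^0_{k_t}+O_L(1/N).
\]
The factors $\xi_t^m$ and $S^0_{k_t}$ are independent, and $\E_\theta[(\xi_t^m)^\top\Psi\xi_t^m]\preceq H/2$. With \eqref{eq:cov}, this proves \eqref{eq:step}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}(a)}
Let $\gamma(x,\theta)=\frac12\tr(H(\FI+x\FC)^{-1})$. This function is bounded, jointly continuous and nonincreasing in $x$, with limit $\Gamma_\infty(\theta)$. So $\tau^{-1}\sum_{t<\tau}\gamma(t/N,\theta)\to\Gamma_\lambda(\theta)$. Theorem~\ref{thm:lower}(a), applied at each $\bar\theta\in\Theta$, gives the lower bound.

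If $\lambda<\infty$, take $\Lambda>\lambda$ and average \eqref{eq:step}. Since $m/N\to0$, $N$ times the resulting bound converges to $\Gamma_\lambda$ uniformly on $\Theta$.

If $\lambda=\infty$, then $k_t=\lfloor\Lambda N\rfloor$ for all but a vanishing fraction of the times. Hence $\limsup N\M_{N,\tau}\le\max_\Theta\gamma(\Lambda,\cdot)$. On a compact set, the maxima of a decreasing family of continuous functions converge to the maximum of the limit. Letting $\Lambda\to\infty$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:exact}(b)}
Put $\Gamma^\circ=\max_\Theta\Gamma$ and $\nu=\FI^{-1}\nabla\Gamma$. Let $f:\R\to\R$ be smooth, with $f'$ compactly supported. Define
\[
x(\theta)=N^{1/3}(\Gamma^\circ-\Gamma(\theta)),\qquad h(\theta)=N^{-2/3}f(x(\theta))\,\nu(\theta).
\]
The second derivatives of $h$ are $O(1)$, and its Jacobian is $h'=-N^{-1/3}f'(x)\nu\nabla\Gamma^\top+O(N^{-2/3})$.

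The estimate $\hat\theta_0$ uses only offline data. Return the LTI controller $K_{\theta^\sharp}$ with $\theta^\sharp=\hat\theta_0+h(\hat\theta_0)$. For large $N$ we always have $\theta^\sharp\in\mathcal B(\theta^\star,3\varepsilon)$, so \eqref{eq:taylor} applies on every dataset. By \eqref{eq:onestep},
\[
\theta^\sharp-\theta=(I+h'(\theta))(N\,\FI)^{-1}S_0+h(\theta)+O_L(1/N).
\]
Since $S_0$ has mean zero and covariance $N\,\FI$, uniformly on $\Theta$ we obtain
\begin{align}
\E_\theta\,\ell(K_{\theta^\sharp},\theta)
&=\frac{\Gamma(\theta)}N+\frac12|h|_H^2+\frac{\tr(Hh'\FI^{-1})}N+O(N^{-3/2})\nonumber\\
&=\frac{\Gamma^\circ}N+\frac{-x+\kappa(\theta)\big(f(x)^2/2-f'(x)\big)}{N^{4/3}}+O(N^{-3/2}),\label{eq:risk}
\end{align}
where $x=x(\theta)\ge0$. The choice $f=0$, together with Theorem~\ref{thm:lower}(b), proves the first claim.

Now suppose $\kappa(\theta^\star)>0$. For small $\varepsilon$, we have $\kappa>0$ and $\nabla\Gamma\ne0$ on $\Theta$. Every maximizer is then a fixed point of $\theta\mapsto\theta^\star+\varepsilon\nabla\Gamma/|\nabla\Gamma|$, which is a contraction for small $\varepsilon$. So $\theta^\circ$ is unique and lies on the boundary, with outward normal $g=\nabla\Gamma(\theta^\circ)$. Write $\kappa^\circ=\kappa(\theta^\circ)$ and $a^\circ=a_1(2\kappa^\circ)^{1/3}$.

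\textbf{Upper bound.} Fix $a<a^\circ$ and $\eta>0$. The function $\phi(x)=\Ai((x-a)/(2\kappa^\circ)^{1/3})$ is positive on $[0,\infty)$ and solves $2\kappa^\circ\phi''=(x-a)\phi$. Thus $f_0=-2\phi'/\phi$ satisfies
\[
\kappa^\circ(f_0^2/2-f_0')=x-a .
\]
Recall that $\Ai'(x)/\Ai(x)=-\sqrt x-1/(4x)+O(x^{-5/2})$. With the last identity, this gives an $X$ such that $f_0\ge0$ and $0\le\kappa^\circ f_0'\le\eta$ on $[X,\infty)$.

Let $f=f_0$ on $[0,X]$. Beyond $X$, let $f'$ be $f_0'$ times a smooth cutoff that falls from $1$ to $0$. Extend $f$ smoothly to $x<0$ so that it is eventually constant. For $x\ge X$ we have $0\le f\le f_0$ and $f'\ge0$. Therefore $\kappa^\circ(f^2/2-f')\le x-a+\eta$ for all $x\ge0$.

Since $f^2/2-f'$ is bounded, the second numerator in \eqref{eq:risk} is below $-a$ once $x$ exceeds a fixed constant. The remaining $\theta$ converge uniformly to $\theta^\circ$, so there it is at most $-a+\eta+o(1)$. Let $a\uparrow a^\circ$ and $\eta\downarrow0$.

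\textbf{Lower bound.} Take $\phi\in C_c^\infty(0,\infty)$ with $\int\phi^2=1$, and a smooth bump function $\omega$ on $g^\perp$. Let $\theta_\perp$ be the projection of $\theta-\theta^\circ$ onto $g^\perp$. Set
\[
\psi(\theta)\propto\phi(r)\,\omega(N^{1/4}\theta_\perp),\qquad r=N^{1/3}g^\top(\theta^\circ-\theta).
\]
The support lies at depth of order $N^{-1/3}$ below the tangent plane, and $|\theta_\perp|^2=O(N^{-1/2})$ there. So it is inside $\Theta$ for large $N$. On the support, $\Gamma=\Gamma^\circ-N^{-1/3}r+O(N^{-1/2})$. The tangential part of $\nabla\psi$ has $L^2$ norm $O(N^{1/4})$. Hence $\int|\nabla\psi|^2=O(N^{2/3})$ and
\[
\int|\FI^{-1}\nabla\psi|_H^2=N^{2/3}\Big(\kappa^\circ\int(\phi')^2+o(1)\Big).
\]
Now \eqref{eq:lti} with $W=\FI^{-1}$ gives
\[
N\M_N\ge\Gamma^\circ-N^{-1/3}\Big(\int_0^\infty\big(r\phi^2+2\kappa^\circ(\phi')^2\big)dr+o(1)\Big).
\]
The infimum of the integral over $\phi$ is the lowest Dirichlet eigenvalue of $-2\kappa^\circ\,d^2/dr^2+r$ on $(0,\infty)$. Its eigenfunctions are the functions $\Ai((r-a)/(2\kappa^\circ)^{1/3})$ that vanish at $r=0$, so this eigenvalue is $a^\circ$. \qed

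\section{Conclusion}
Near an instance with nonsingular information, the minimax cost of learning an LQG controller is, to first order, the largest value of $\tr(H\,\FI^{-1})/(2N)$ on the parameter ball. For horizons $\log N\ll\tau\ll N^2$, richer policies improve on this only through the information that optimal feedback supplies for free. The examples show that small stability margins and singular information can both break the $1/N$ law. We leave open the exact constant at horizons of order $N^2$, and the behavior of $\M_N$ at the radius where optimal controllers first fail to stabilize the whole ball.

\begin{thebibliography}{99}
\bibitem{lee} B. D. Lee, A. Tsiamis, N. Matni, M. Morari, and J. Lygeros, ``The fragility of learning LQG controllers,'' arXiv:2604.24442, 2026.
\bibitem{wagenmaker} A. Wagenmaker, M. Simchowitz, and K. Jamieson, ``Task-optimal exploration in linear dynamical systems,'' in \emph{Proc. ICML}, 2021.
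\bibitem{leelqr} B. D. Lee, I. Ziemann, A. Tsiamis, H. Sandberg, and N. Matni, ``The fundamental limitations of learning linear-quadratic regulators,'' in \emph{Proc. IEEE CDC}, 2023.
\bibitem{mania} H. Mania, S. Tu, and B. Recht, ``Certainty equivalence is efficient for linear quadratic control,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{zheng} Y. Zheng, L. Furieri, M. Kamgarpour, and N. Li, ``Sample complexity of linear quadratic Gaussian (LQG) control for output feedback systems,'' in \emph{Proc. L4DC}, 2021.
\bibitem{he} J. He, F. Zhao, Y. Li, Y. Ju, F. D\"orfler, and H. Hjalmarsson, ``Fundamental limitations of data-driven control: A statistical decision perspective,'' arXiv:2608.01098, 2026.
\bibitem{lai} T. L. Lai, ``Asymptotically efficient adaptive control in stochastic regression models,'' \emph{Adv. Appl. Math.}, vol. 7, 1986.
\bibitem{polderman} J. W. Polderman, ``On the necessity of identifying the true parameter in adaptive LQ control,'' \emph{Systems Control Lett.}, vol. 8, 1986.
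\bibitem{ziemann} I. Ziemann and H. Sandberg, ``Regret lower bounds for learning linear quadratic Gaussian systems,'' \emph{IEEE Trans. Autom. Control}, vol. 70, no. 1, pp. 159--173, 2025.
\bibitem{liu} Z. Liu, ``Minimax regret rates for adaptive LQG control on fixed parameter sets,'' arXiv:2611.01739, 2026.
\bibitem{gill} R. D. Gill and B. Y. Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, vol. 1, 1995.
\bibitem{vaart} A. W. van der Vaart, \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{levit} B. Ya. Levit, ``On the second order asymptotically minimax estimates,'' \emph{Teor. Veroyatnost. i Primenen.}, vol. 25, no. 3, pp. 561--576, 1980.
\bibitem{bickel} P. J. Bickel, ``Minimax estimation of the mean of a normal distribution when the parameter space is restricted,'' \emph{Ann. Statist.}, vol. 9, 1981.
\bibitem{sudijono} T. Sudijono, E. Dobriban, and E. Tchetgen Tchetgen, ``Sharp minimax theory for randomized experiments,'' arXiv:2608.13822, 2026.
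\bibitem{soderstrom} T. S\"oderstr\"om, \emph{Discrete-Time Stochastic Systems: Estimation and Control}, 2nd ed. Springer, 2002.
\bibitem{zhou} K. Zhou, J. C. Doyle, and K. Glover, \emph{Robust and Optimal Control}. Prentice Hall, 1996.
\bibitem{doyle} J. C. Doyle, ``Guaranteed margins for LQG regulators,'' \emph{IEEE Trans. Autom. Control}, vol. 23, 1978.
\bibitem{tsiamis} A. Tsiamis, I. Ziemann, M. Morari, N. Matni, and G. J. Pappas, ``Learning to control linear systems can be hard,'' in \emph{Proc. COLT}, 2022.
\bibitem{kollar} J. Koll\'ar, ``An effective {\L}ojasiewicz inequality for real polynomials,'' \emph{Period. Math. Hungar.}, vol. 38, 1999.
\end{thebibliography}
\end{document}
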